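\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sR}{\mathsf{R}}

\title{\large\bf Assumption-Free Stable Causal Discovery:\\
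The Price of Acyclicity Is Polylogarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of a directed acyclic graph (DAG) are commonly aggregated to make them
stable. An average of DAGs has cycles, however, and removing them can undo both
the stability and the accuracy of the average. We show that this obstacle costs
only logarithmic factors. Our procedure, DAGsort, runs an arbitrary structure
learner on half-samples and returns one DAG on the $p$ variables. For every data
set and every edge, it does not increase the probability of a false discovery,
and it multiplies the probability of a miss by $O(\log^2p)$. When one of the $n$
observations is deleted at random and the seed is held fixed, the edge changes
with probability at most $\mathrm{polylog}(np)/\sqrt n$ times the learner's own
error probability for that edge. These bounds hold up to negligible additive
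terms and need no assumption on the learner or the data. In particular, the whole
graph is unchanged with high probability whenever the learner makes fewer than
$\sqrt n/\mathrm{polylog}(np)$ errors on average. We also prove that any acyclic
aggregate with comparable edgewise accuracy must pay a factor $\sqrt{\log p}$ in
stability, whereas an aggregate that may contain cycles pays a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Each edge of an estimated causal graph is a scientific claim, and a claim that
disappears when one observation is removed is hard to trust. Structure learners
are prone to this behavior. They make many dependent discrete decisions, so one
narrow decision can alter a large part of the graph.

The usual remedy is to fit many graphs and aggregate them, by bootstrap edge
frequencies \citep{friedman}, by stability selection \citep{mb}, or by minimizing
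the structural Hamming distance to an ensemble \citep{dagbag}. Our starting point
is the DAGgr framework of \citet{wu}. It gives each edge an importance score, the
weighted fraction of candidate DAGs that contain it. Its authors prove that the
edges with score above $1-1/p$ form a DAG, and they give a pruning rule for lower
thresholds. Stability is the purpose of their method, but their theorems do not
quantify it, and both ways of enforcing acyclicity can multiply the number of
errors by a factor of order $p$ (Remark~\ref{rem:threshold}). This leaves the
underlying question open. \emph{Can aggregation make an arbitrary causal discovery
method stable, while keeping its output acyclic and about as accurate as before?}

Three lines of work bear on this question. The first is \textbf{assumption-free
stability of averages}. \citet{sbw1,sbw2} prove that bagging stabilizes any
algorithm with bounded real or Hilbert-valued output at the rate $n^{-1/2}$, and
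\citet{bs} treat general ensembles and perturbations. These results apply to the
importance scores, but not to a DAG extracted from them. The second is
\textbf{stable discrete selection}. The inflated argmax stabilizes model
selection \citep{adrian} and ranking by scores \citep{liang} by returning a set
of answers. One could instead sample a single topological order from its bagged
distribution. The total variation bound of \citet{sbw2} is then of order
$\sqrt{\log(p!)/n}$, which is informative only if $n\gg p\log p$. The third is
\textbf{rounding of fractional feedback arc sets}. Cycles can be removed at a
loss of $O(\log p\log\log p)$ \citep{seymour,even}, even edge by edge
\citep{bringmann,li}, but these results give no stability guarantee. Stable graph
algorithms have been studied by \citet{varma} and \citet{kumabe}. For undirected
feedback vertex sets under changes of the weights, the latter obtain a Lipschitz
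constant $O(\sqrt p\log^{3/2}p)$.

In this paper we answer the question affirmatively, with polylogarithmic
dependence on the dimension.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A universal stabilizer.} Any learner can be turned into a stable
DAG-valued one, with guarantees for each individual edge
(Theorem~\ref{thm:main}). The instability is a vanishing fraction of the
learner's \emph{error}, which may be far smaller than the number of edges.
\item \emph{A stable way to remove cycles.} We replace thresholding and pruning
by a rounding rule that uses only the importance scores. It loses $O(\log^2p)$
in place of $p$, and it has polylogarithmic sensitivity to relative changes in
the scores (Proposition~\ref{prop:round}).
\item \emph{A lower bound.} Dimension-free stability is possible for
unconstrained graphs and impossible for DAGs (Theorem~\ref{thm:lower}). For
$\log_2p\le n\le p^{O(1)}$, the price of acyclicity is therefore
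$(\log p)^{\Theta(1)}$.
\end{enumerate}

Several ingredients are borrowed. Sorting by random pivots is used for rank
aggregation by \citet{ailon}. Cutting in-balls and out-balls of exponential
radius at a loss of $O(\log^2p)$ is due to \citet{bnw}. Randomized rounding with
a shared seed is standard in replicable learning \citep{ilps}.
Lemma~\ref{lem:grad} is a variant of the level-one inequality
\citep{talagrand}, and the lower bound is a fingerprinting argument in the style
of \citet{buv}. What is new is a multiscale distance table whose entries rarely
change at all, a sorting rule that depends monotonically on few of these entries,
and a subsampling scheme that makes such one-sided control sufficient.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:method} describes
the procedure. Section~\ref{sec:theory} states its guarantees.
Section~\ref{sec:edges} gives the consequences for edge selection and the lower
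bound, and Section~\ref{sec:conclusion} discusses what remains open. The main
proofs are in the appendix.

\section{Model Setup}\label{sec:setup}

Let $\bX=(\bx_1,\ldots,\bx_n)$ be a data set in $\mathbb R^p$, with $n,p\ge2$.
It is fixed and arbitrary unless we say otherwise. An edge is an ordered pair
$e=(u,v)$ of distinct vertices in $[p]$. Let $\cP$ be the convex set of score
arrays $\bs=(s_e)$ with entries in $[0,1]$ such that
\begin{equation}\label{eq:cycle}
\sum_{e\in\mathcal C}(1-s_e)\ge1\qquad\text{for every directed cycle }\mathcal C,
\end{equation}
including cycles of length two. The $0$--$1$ arrays in $\cP$ are exactly the DAGs.

\begin{defn}[Learner]
A learner is a map $\sA$ from finite data sets to $\cP$. Its half-sample scores
on $\bX$ are
\[
\bar\bs=2^{-n}\sum_{\cS\subseteq[n]}\sA(\bX_{\cS}),
\]
where $\bX_\cS$ consists of the observations indexed by $\cS$.
\end{defn}

Every DAG-valued algorithm is a learner, and $\bar s_e$ is then the probability
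that it reports $e$ on a random half-sample. The DAGgr importance scores
$s_e=\sum_kw_k\I(e\in\cE^{(k)})$, with data-dependent candidates $\cE^{(k)}$ and
weights $w_k$, also define a learner. A randomized algorithm is covered by
averaging over its internal randomness.

Our procedure is randomized. We write $\hE$ for the edge set it returns on $\bX$,
and $\hE^{-i}$ for the edge set it returns after $\bx_i$ is deleted. The two runs
use the same tuning parameter and the same seed. Each observation carries its own
part of the seed, which is deleted with it. The bounds below therefore also bound
the transportation distance between the laws of $\hE$ and $\hE^{-i}$.

\paragraph{Notation.}
As in \citet{wu}, $\nabla$ denotes symmetric difference. We write
$t_+=\max(t,0)$. The letter $C$ denotes an absolute constant that may change from
line to line. The only tuning parameter is a tolerance $0<\delta\le1/(np)$, and
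we put
\[
L=\lceil\log_2(1/\delta)\rceil,\qquad
\nu_e(\bs)=\min(s_e,1-s_e)+\delta .
\]
Thus $\nu_e(\bs)$ measures how undecided the scores are about $e$.

\section{Aggregation by Randomized Sorting (DAGsort)}\label{sec:method}

Algorithm~\ref{alg:main} averages the learner over subsamples and rounds the
average. It differs from ordinary bagging in that each observation receives its
own inclusion probability, drawn from a geometric ladder that ends at zero.
Deleting an observation then amounts to moving it down the ladder, through states
that the procedure itself visits.

\begin{algorithm}[ht]
\caption{DAGsort}\label{alg:main}
\textbf{Input:} Data $\bX$, learner $\sA$, tolerance $\delta$.
\begin{itemize}
\item \textbf{Step 1: Levels.} Let $K=3L$. For $1\le h\le K$ put
$\pi_h=1/\{h(h+1)\}$ and $q_h=c_0 2^{-h}$. Put $\pi_{K+1}=1/(K+1)$ and
$q_{K+1}=0$. Here $c_0$ is chosen so that $\sum_h\pi_hq_h=1/2$. Draw
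$\bh=(h_1,\ldots,h_n)$ with independent entries of law $\pi$.
\item \textbf{Step 2: Averaging.} Let $\cS$ contain each $i$ independently with
probability $q_{h_i}$, and compute $\bs(\bh)=\E[\sA(\bX_\cS)\mid\bh]$.
\item \textbf{Step 3: Rounding.} Apply Algorithm~\ref{alg:round} to $\bs(\bh)$,
with independent randomness.
\end{itemize}
\textbf{Output:} $\hE=\sR(\bs(\bh))$.
\end{algorithm}

Marginally, $\cS$ is a uniformly random subset of $[n]$, so
$\E\,\bs(\bh)=\bar\bs$. Since $\pi_1/2+\pi_2/4=7/24$, we have $c_0\le12/7$ and
$q_h\le6/7$.

Algorithm~\ref{alg:round} turns scores into distances, so that a short distance
from $a$ to $b$ is strong evidence that $a$ precedes $b$. It rounds these
distances at many scales. It then runs a quicksort in which a comparison may be
left undecided.

\begin{algorithm}[ht]
\caption{The rounding rule $\sR$}\label{alg:round}
\textbf{Input:} Scores $\bs\in\cP$, tolerance $\delta$. All random draws are
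independent.
\begin{itemize}
\item \textbf{Step 1: Distances.} Give edge $e$ the length $y_e=1-s_e+\delta$.
Let $d(a,b)$ be the shortest-path distance from $a$ to $b$, with $d(a,a)=0$.
\item \textbf{Step 2: Rounded tables.} For $-L\le j\le L$ put
$\beta_j=1+|j|/L$, $\eta_j=2^{-|j|}/32$ and $\gamma_j=\eta_j/(5L+1)$. For
$a,b\in[p]$ draw $\xi_{jab}\sim\mathrm{Exp}(1)$ and set
\[
T_j(a,b)=\gamma_j\bigl\lceil\beta_jd(a,b)/\gamma_j+5L-\xi_{jab}\bigr\rceil,
\qquad
H(a,b)=\min\sum_{j=-L}^{L}T_j(a_j,a_{j+1}).
\]
The minimum is over chains $a=a_{-L},\ldots,a_{L+1}=b$ in $[p]$, with repetitions
allowed. Call the tables \emph{valid} if $T_j\ge\beta_jd$ entrywise for all $j$.
If they are not valid, return the empty graph.
\item \textbf{Step 3: Sorting.} Keep an ordered partition of $[p]$ into blocks.
Each block $\cB$ has a pool $\cW\supseteq\cB$, and initially $\cB=\cW=[p]$. In
each round draw a uniform pivot $z\in[p]$ and a radius $R\in[1/4,1/2)$ with
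density proportional to $p^{-4r}$. Replace every block whose pool contains $z$
by the nonempty sets among $\cB^-,\ \cB\cap\{z\},\ \cB^0,\ \cB^+$, in this
order, where
\[
\cB^-=\{a\in\cB\setminus\{z\}:H(a,z)\le R\},\qquad
\cB^+=\{a\in\cB\setminus\{z\}:H(z,a)\le R\},
\]
and $\cB^0$ is the remainder. The two middle blocks keep the pool $\cW$. The
pools of $\cB^-$ and $\cB^+$ are, respectively,
\[
\{a\in\cW\setminus\{z\}:H(a,z)<1/2\},\qquad
\{a\in\cW\setminus\{z\}:H(z,a)<1/2\}.
\]
Stop when all blocks are singletons.
\item \textbf{Step 4: Selection.} Draw $\tau$ uniformly from $[1/2,1]$.
\end{itemize}
\textbf{Output:} $\sR(\bs)=\{(u,v):u\text{ precedes }v\text{ and }s_{uv}>\tau\}$.
\end{algorithm}

Lemma~\ref{lem:table} shows that valid tables satisfy $H(a,b)+H(b,a)\ge1$ for
$a\ne b$, so $\cB^-$ and $\cB^+$ are disjoint. Each vertex stays in the pool of
its own block, so it is a singleton once it has been drawn as a pivot. Sorting
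therefore takes $O(p\log p)$ rounds on average, and Algorithm~\ref{alg:round}
takes $O(Lp^3)$ expected arithmetic operations.

\section{Theoretical Properties}\label{sec:theory}

We first state the guarantee for DAGsort, and then the property of the rounding
rule on which it rests.

\begin{thm}\label{thm:main}
For every learner and every data set, $\hE$ is acyclic, and every edge $e$
satisfies the following.
\begin{itemize}
\item[(a)] (Accuracy.)
\[
\PP(e\in\hE)\le\bar s_e,\qquad
\PP(e\notin\hE)\le C\log^2p\;(1-\bar s_e+\delta).
\]
\item[(b)] (Stability.)
\[
\frac1n\sum_{i=1}^n\PP\bigl(e\in\hE\nabla\hE^{-i}\bigr)
\le\frac{CL^{15/2}}{\sqrt n}\,\bigl\{\min(\bar s_e,1-\bar s_e)+\delta\bigr\}.
\]
\end{itemize}
The same holds if the expectation in Step~2 of Algorithm~\ref{alg:main} is
replaced by an average over $B\ge\delta^{-5}$ subsamples drawn independently
given $\bh$.
\end{thm}

With $\delta=(np)^{-3}$, the procedure makes polynomially many calls to the
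learner and $L=O(\log(np))$.

\begin{remark}[Interpretation]
Whatever the true graph is, a DAG-valued learner run on a half-sample errs on
$e$ with probability at least $\min(\bar s_e,1-\bar s_e)$. Part~(b) says that
the instability of $e$ is a vanishing fraction of this error probability as soon
as $n$ exceeds a fixed power of $\log p$. Because the bounds hold edge by edge,
they can be summed with any nonnegative weights, for example over the possible
parents of one variable. Edges on which the learner is reliable stay reliable and
stable, however erratic it is elsewhere.
\end{remark}

\subsection{Stable Acyclicity-Preserving Rounding}

\begin{prop}\label{prop:round}
There is a number $1\le\alpha\le C\log^2p$ such that the following holds for
every edge $e$.
\begin{itemize}
\item[(a)] For $\bs\in\cP$, we have $\PP(e\in\sR(\bs))\le s_e$ and
$\PP(e\notin\sR(\bs))\le\alpha(1-s_e+\delta)$.
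\item[(b)] For each $\bs\in\cP$ there are coefficients $c_{ef}(\bs)\ge0$,
indexed by edges $f$, with
\begin{equation}\label{eq:budget}
\sum_fc_{ef}(\bs)\,\nu_f(\bs)\le CL^7\,\nu_e(\bs),
\end{equation}
such that for all $\bs,\bs'\in\cP$, rounded with the same seed,
\begin{equation}\label{eq:twopoint}
\PP\bigl(e\in\sR(\bs)\nabla\sR(\bs')\bigr)
\le\sum_f\{c_{ef}(\bs)+c_{ef}(\bs')\}\,|s_f-s'_f|+2\delta^3 .
\end{equation}
\end{itemize}
\end{prop}

It matters that $c_{ef}(\bs)$ does not depend on $\bs'$. Bagging makes each
score insensitive to most deletions, yet when $p\gg n$ every deletion may move
some score by a constant. A bound in terms of $\max_f|s_f-s'_f|$ could not be
applied directly, whereas \eqref{eq:twopoint} can be averaged over deletions one
score at a time.

\begin{remark}[Comparison with thresholding and pruning]\label{rem:threshold}
Take a directed cycle on $p/2$ vertices and a complete DAG on the other $p/2$.
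Let a random candidate omit one uniformly chosen edge of the cycle, and omit each
edge of the complete DAG with probability $3/p$. Let the truth omit just one
cycle edge. The candidates make $O(p)$ errors on average. The threshold $1-1/p$
of \citet{wu} returns the empty graph. Their pruning rule deletes edges in order
of increasing score, so it erases the complete DAG before it reaches the cycle.
Both make order $p^2$ errors, while $\sR$ makes $O(p\log^2p)$ on average.
\end{remark}

\section{Edge Selection and the Price of Acyclicity}\label{sec:edges}

Suppose now that $\bX$ is random, with any distribution, and let $\cE^*$ be the
true edge set. The risk of the learner on a uniformly random half-sample $\cS$ is
\[
r=\E\sum_e\bigl|\sA_e(\bX_\cS)-\I(e\in\cE^*)\bigr| .
\]
For DAGgr this equals $\E\sum_kw_k|\cE^{(k)}\nabla\cE^*|$, the expectation of
the discrepancy through which \citet{wu} define consistency.

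\begin{cor}\label{cor:shd}
Let $\delta=(np)^{-3}$. The expected number of false edges in $\hE$ is at most
that of the learner on a half-sample, and
\begin{align*}
\E|\hE\nabla\cE^*|&\le C\log^2p\,\Bigl(r+\frac1{np}\Bigr),\\
\frac1n\sum_{i=1}^n\E|\hE\nabla\hE^{-i}|
&\le\frac{C\log^{15/2}(np)}{\sqrt n}\Bigl(r+\frac1{np}\Bigr).
\end{align*}
In particular, if $n\to\infty$ and $r=o\{\sqrt n/\log^{15/2}(np)\}$, then
deleting a random observation leaves the entire graph unchanged with probability
tending to one.
\end{cor}

\begin{proof}
We have $r=\E\sum_e|\bar s_e-\I(e\in\cE^*)|$, and each summand is at least
$\min(\bar s_e,1-\bar s_e)$. Sum Theorem~\ref{thm:main} over the edges, take
expectations over $\bX$, and use $p^2\delta\le1/(np)$. The last claim follows
from Markov's inequality.
\end{proof}

The learner need not be consistent for this conclusion. It may make a growing
number of errors, and it may never return the same graph twice.

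Some dependence on $p$ is unavoidable, and acyclicity is its cause.

\begin{thm}\label{thm:lower}
(a) Let $\hE=\{e:\bar s_e>\tau\}$ with $\tau$ uniform on $[1/3,2/3]$. This graph
may contain cycles. For every learner, data set and edge,
$\PP(e\in\hE)\le\frac32\bar s_e$, $\PP(e\notin\hE)\le\frac32(1-\bar s_e)$, and
\[
\frac1n\sum_{i=1}^n\PP\bigl(e\in\hE\nabla\hE^{-i}\bigr)
\le\frac{9}{\sqrt n}\min(\bar s_e,1-\bar s_e).
\]

(b) For all sufficiently large $p$ there is a DAG-valued learner, with
$\sum_e\min(\bar s_e,1-\bar s_e)\le1$ on every data set, for which the following
holds. Let $n\ge\log_2p$, and let $\hE$ be any randomized DAG-valued procedure
such that
\begin{equation}\label{eq:weakacc}
\PP(e\notin\hE)\le p^{1/200}\,(1-\bar s_e+p^{-2})
\end{equation}
for all edges and all data sets of size $n$. Then on some data set of size $n$,
however the runs are coupled,
\[
\frac1n\sum_{i=1}^n\E|\hE\nabla\hE^{-i}|\ge\sqrt{\frac{\lfloor\log_2p\rfloor}{160\,n}} .
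\]
\end{thm}

\begin{remark}[Tightness]
Take $\delta=(np)^{-3}$. By part~(b), the rate $n^{-1/2}$ in
Theorem~\ref{thm:main} cannot be improved, and $L^{15/2}$ cannot be replaced by
$o(\sqrt{\log p})$. This remains true if the accuracy factor is relaxed from
$\log^2p$ to a small power of $p$ and unlimited computation is allowed.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

Aggregation can make any causal discovery method stable, edge by edge, while
returning a single DAG. The cost of insisting on acyclicity lies between two
powers of the logarithm of the dimension.

Three limitations remain. First, the exponents $1/2$ and $15/2$ do not match.
Second, we do not know whether the factor $\log^2p$ for missed edges can be
replaced by a constant for DAG-valued learners. For general scores in $\cP$, a
factor of order $\log p$ is needed even without stability, because of the
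integrality gap of fractional feedback arc sets \citep{seymour,even}. Third, the
result is one of principle. The constants and the number of subsamples are large,
and we make no claim about performance at practical sample sizes.

\appendix
\section{Proofs}

Primes denote quantities computed from $\bs'$ with the same seed. We use
$\log p\le L$, $n\le1/\delta$ and $L\delta\le C$ without comment.

\subsection{The Rounded Tables}

Say that $e=(u,v)$ is \emph{$\Delta$-aligned} in a matrix $H$ if $H(u,v)\le1/4$
and, for all $z\in[p]$,
\[
H(z,v)\le H(z,u)+\Delta,\qquad H(u,z)\le H(v,z)+\Delta .
\]

\begin{lem}\label{lem:table}
The tables $T=(T_j)$ are valid with probability at least $1-\delta^3$. When they
are valid, the following hold.
\begin{itemize}
\item[(a)] $H(a,b)+H(b,a)\ge1$ for $a\ne b$, and every edge with $y_e\le1/8$ is
$3y_e$-aligned.
\item[(b)] For each $(a,b)$ there are numbers $\theta_f(a,b)\ge0$, depending
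only on $\bs$ and $T$, such that $\sum_f\theta_f(a,b)y_f\le CL^3$ and, for every
$\bs'\in\cP$,
\[
\PP\{H'(a,b)>H(a,b)\mid T\}\le\sum_f\theta_f(a,b)\,|s_f-s'_f| .
\]
Here $H'$ is defined by the formula in Step~2 whether or not $T'$ is valid.
\end{itemize}
\end{lem}

\begin{proof}
Invalidity requires some $\xi_{jab}>5L$. This has probability at most
$(2L+1)p^2e^{-5L}\le2^{4L}e^{-5L}\le2^{-3L}\le\delta^3$. Valid tables satisfy
\begin{equation}\label{eq:sandwich}
\beta_jd\le T_j\le\beta_jd+\eta_j .
\end{equation}

(a) By \eqref{eq:sandwich} and the triangle inequality, $H\ge d$. A closed walk
through two distinct vertices contains a directed cycle, so \eqref{eq:cycle}
gives $d(a,b)+d(b,a)\ge1$. The chain that moves only at $j=0$ shows that
$H\le d+\sum_j\eta_j\le d+1/8$. Hence $H(u,v)\le1/4$ if $e=(u,v)$ has
$y_e\le1/8$. Since $\beta_L=2$ and $\eta_L\le\delta\le y_e$, every vertex $a$
satisfies
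\[
T_L(a,v)\le2d(a,u)+2y_e+\eta_L\le T_L(a,u)+3y_e .
\]
Changing the last vertex of an optimal chain thus gives $H(z,v)\le H(z,u)+3y_e$.
Changing the first vertex gives the other inequality in the same way.

(b) Choose an optimal chain for $(a,b)$ by a fixed rule, and let
$\ell_j=d(a_j,a_{j+1})$. We claim that $\ell_j\le64L\eta_j$. For $j=0$ this
holds because $d\le2$. For $j\ge1$, replace $a_j$ by $a_{j+1}$. This affects
only the terms $j-1$ and $j$, so optimality and \eqref{eq:sandwich} give
\[
\beta_{j-1}\ell_{j-1}+\beta_j\ell_j
\le\beta_{j-1}(\ell_{j-1}+\ell_j)+\eta_{j-1}+\eta_j .
\]
That is, $\ell_j\le3L\eta_j$. For $j\le-1$, replace $a_{j+1}$ by $a_j$ and argue
symmetrically.

Let $P_j$ be a shortest path from $a_j$ to $a_{j+1}$ for the lengths $y$, chosen
by a fixed rule. Put $\theta_f(a,b)=\sum_j4\gamma_j^{-1}\I(f\in P_j)$. Then
\[
\sum_f\theta_f(a,b)y_f=4\sum_j\ell_j/\gamma_j\le256L(2L+1)(5L+1)\le CL^3 .
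\]

Consider one table entry, written as $\gamma_j\lceil t-\xi\rceil$, and its
counterpart $\gamma_j\lceil t'-\xi\rceil$. The entries use independent noise. So,
given $T$, with $\lceil t-\xi\rceil=k$, the variable $\xi$ has density
proportional to $e^{-\xi}$ on $[t-k,t-k+1)\cap[0,\infty)$. The entry increases
exactly when $\xi<t-k+(t'-t)$. Without the restriction to $[0,\infty)$, this
event has probability at most $(t'-t)_+/(1-e^{-1})\le2(t'-t)_+$. The restriction
removes only the lowest values of $\xi$, so it cannot increase the probability.

If $H'(a,b)>H(a,b)$, then some entry $T_j(a_j,a_{j+1})$ of the chosen chain has
increased. For that entry, using $P_j$ to bound $d'$ gives
$t'-t\le2\gamma_j^{-1}\sum_{f\in P_j}|s_f-s'_f|$. A union bound over $j$
completes the proof.
\end{proof}

\subsection{The Sorting Step}

\begin{lem}\label{lem:sort}
Fix $e=(u,v)$. Let $H$ and $H'$ be fixed matrices, each satisfying
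$H(a,b)+H(b,a)\ge1$ for $a\ne b$.
\begin{itemize}
\item[(a)] Suppose $e$ is $\Delta$-aligned in $H$. From any state of Step~3 in
which $u$ and $v$ share a block, the probability that $v$ ends up before $u$ is
at most $C\Delta\log^2p$.
\item[(b)] There are numbers $\mu_H(a,b)\ge0$, depending only on $H$ and $e$,
with sum at most $C\log^2p$ and with the following property. If $H$ and $H'$ are
sorted with the same pivots and radii, the probability that $u$ and $v$ are
ordered differently is at most
\[
\rho\sum_{a,b}\Bigl[\mu_H(a,b)\,\I\{H'(a,b)>H(a,b)\}
+\mu_{H'}(a,b)\,\I\{H(a,b)>H'(a,b)\}\Bigr].
\]
One can always take $\rho=2$. If $e$ is $\Delta$-aligned in both matrices, one
can take $\rho=C\Delta\log^2p$.
\end{itemize}
\end{lem}

\begin{proof}
We consider only rounds at whose start $u$ and $v$ share a block, and we write
$\cW$ for its pool. Such a round is an \emph{up-move} if both vertices go to
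$\cB^+$, and a \emph{down-move} if both go to $\cB^-$. It is \emph{active} if it
is a move or if it separates them. Starting from any state, let $N^+$ and $N^-$
be the numbers of future up-moves and down-moves, and let $N=N^++N^-$. There are
exactly $N+1$ active rounds.

\emph{The number of moves.} For $z\notin\{u,v\}$ put
$k_z=\PP[R\ge\max\{H(z,u),H(z,v)\}]$, and let
$m=\sum_{z\in\cW\setminus\{u,v\}}k_z\le p-2$. The next round is an up-move with
probability $m/p$. An up-move with pivot $z$ changes $m$ to
\[
m_z=\sum_{a\in\cW\setminus\{u,v,z\}}k_a\,\I\{H(z,a)<1/2\}.
\]
At most one of $H(z,a)$ and $H(a,z)$ is below $1/2$. Summing over
$z\in\cW\setminus\{u,v\}$ therefore gives $\sum_zk_zm_z\le m^2/2$. No round
increases $m$. With probability $2/p$ the pivot is $u$ or $v$, and the pair is
separated.

Let $N_t^+$ count the up-moves in the first $t$ rounds. Let $\Phi_t$ be
$2^{N_t^+}$ times the current value of $m$ if the pair is still together, and
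zero otherwise. While the pair is together,
\[
\E[\Phi_{t+1}\mid\text{past}]
\le2^{N_t^+}\Bigl\{\frac2p\cdot\frac{m^2}{2}
+\Bigl(1-\frac mp-\frac2p\Bigr)m\Bigr\}=\Bigl(1-\frac2p\Bigr)\Phi_t .
\]
The conditional mean of $2^{N^+_{t+1}}-2^{N^+_t}$ is $\Phi_t/p$. Hence
$\E2^{N^+}=1+\sum_{t\ge0}\E\Phi_t/p\le p/2$. The same holds for $N^-$. Thus
$\PP(N^\pm\ge x)\le p2^{-x}$, and
\begin{equation}\label{eq:moves}
\E(N+1)\le C\log p,\qquad\E\{(N+1)(N+4)\}\le C\log^2p .
\end{equation}

\emph{Weights.} In round $t$, give each possible pivot $z$ the weight
\[
\omega_t(z)=\I(z\in\cW)\,\{\phi(z)+2/p\}.
\]
Here $\phi(u)=\phi(v)=1$, and otherwise
\[
\phi(z)=\PP\bigl[R\ge\min\{H(z,u),H(z,v),H(u,z),H(v,z)\}\bigr].
\]
For $z\in\cW$, $\phi(z)$ is the probability that pivot $z$ makes the round
active. A round is active with probability at least $2/p$, so
\begin{equation}\label{eq:weights}
\frac1p\sum_z\omega_t(z)\le2\,\PP(\text{round $t$ is active}\mid\text{past}).
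\end{equation}

(a) Call a round \emph{reversing} if it puts $v$ in an earlier block than $u$.
Since $H(u,v)\le1/4\le R$, the pivots $u$ and $v$ never do this. Another pivot
$z\in\cW$ does it only if $H(z,u)\le R<H(z,v)$ or $H(v,z)\le R<H(u,z)$. Each of
these intervals has length at most $\Delta$. With $\lambda=4\log p$, the density
of $R$ at $r\in[1/4,1/2)$ is
\[
\frac{\lambda e^{-\lambda(r-1/4)}}{1-1/p}
=\lambda\Bigl\{\PP(R\ge r)+\frac1{p-1}\Bigr\}.
\]
On both intervals the density is at most $\lambda\{\phi(z)+2/p\}$. Therefore
\begin{equation}\label{eq:reverse}
\PP(\text{round $t$ is reversing}\mid\text{past, pivot }z)
\le2\lambda\Delta\,\omega_t(z).
\end{equation}
By \eqref{eq:weights} and \eqref{eq:moves}, the total over all rounds is at most
$4\lambda\Delta\,\E(N+1)\le C\Delta\log^2p$.

(b) Let $\cQ_t(z)$ consist of the four pairs $(z,u),(z,v),(u,z),(v,z)$, the pair
$(a,z)$ for each pivot $a$ of an earlier up-move, and the pair $(z,a)$ for each
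pivot $a$ of an earlier down-move. The vertex $z$ lies in $\cW$ exactly when it
differs from all these earlier pivots and $H<1/2$ on all the pairs that they
contribute. Hence, given the list of earlier moves:
\begin{itemize}
\item[(i)] the effect of round $t$ on $u$ and $v$ is determined by $z$, $R$ and
the entries of $H$ on $\cQ_t(z)$;
\item[(ii)] $\omega_t(z)$ is a nonincreasing function of these entries.
\end{itemize}
Summing over the rounds that start with $u$ and $v$ together, define
\[
\mu_H(a,b)=\E\sum_t\frac1p\sum_z\omega_t(z)\,\I\{(a,b)\in\cQ_t(z)\}.
\]
The size of $\cQ_t(z)$ is at most four plus the number of earlier moves. So
\eqref{eq:weights} and \eqref{eq:moves} give
$\sum_{a,b}\mu_H(a,b)\le2\,\E\{(N+1)(N+4)\}\le C\log^2p$.

Say that the two runs \emph{agree before $t$} if, at the start of round $t$, the
pair is together in both and has made the same moves in the same rounds. The sets
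$\cQ_t(z)$ are then common to the two runs. Suppose the final orders of $u$ and
$v$ differ, and let $t$ be the last round before which the runs agree. Let $z$ be
its pivot. By (i), $H$ and $H'$ differ somewhere on $\cQ_t(z)$. Moreover, the
following event $F_t$ occurs: round $t$ is active in some run, and some run has a
reversing round at time $t$ or later.

Condition on a past in which the runs agree before $t$, and on the pivot $z$. Put
$\omega^*=\max\{\omega_t(z),\omega'_t(z)\}$. Round $t$ is active in some run with
probability at most $2\omega^*$, so $F_t$ has probability at most $2\omega^*$.
Under alignment, apply \eqref{eq:reverse} to round $t$ and part~(a) to the later
rounds. This bounds the probability of $F_t$ by
\[
4\lambda\Delta\,\omega^*+2\omega^*\cdot2C\Delta\log^2p .
\]
In either case the bound is $\rho\,\omega^*$, with $\rho$ as stated.

Finally, if $H$ and $H'$ differ on $\cQ_t(z)$, then
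\begin{multline*}
\omega^*\le\omega_t(z)\,\I\{H'>H\text{ somewhere on }\cQ_t(z)\}\\
+\omega'_t(z)\,\I\{H>H'\text{ somewhere on }\cQ_t(z)\}.
\end{multline*}
This is clear if both indicators equal one. If only the first does, then
$H'\ge H$ on $\cQ_t(z)$, and $\omega^*=\omega_t(z)$ by (ii). The remaining case
is symmetric. Bound each indicator by a sum over $(a,b)\in\cQ_t(z)$, average over
$z$, and sum over $t$. In each of the two terms, drop the requirement that the
runs agree, and keep only that the pair is together in the run concerned. Taking
expectations gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:round}}

\begin{proof}
(a) Inclusion requires $\tau<s_e$, which has probability $(2s_e-1)_+\le s_e$.
The second bound is trivial if $y_e>1/8$, provided $\alpha\ge8$. Otherwise $e$
is missed only if $\tau\ge s_e$, or the tables are invalid, or sorting reverses
$e$. By Lemmas~\ref{lem:table} and~\ref{lem:sort}(a), these events have total
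probability at most $2y_e+\delta^3+Cy_e\log^2p\le\alpha y_e$.

(b) Define
\[
b_{ef}(\bs)=\E\Bigl[\I(T\text{ is valid})\sum_{a,b}\mu_H(a,b)\,\theta_f(a,b)\Bigr].
\]
The two lemmas give $\sum_fb_{ef}(\bs)y_f\le CL^3\log^2p$. With a large absolute
constant $C_1$, set
\[
c_{ef}(\bs)=3\alpha\,\I(f=e)+C_1\log^2p\;y_e\,\I(s_e>1/2)\,b_{ef}(\bs).
\]
We have $\nu_f(\bs)\le y_f$ for all $f$, and $y_e=\nu_e(\bs)$ when $s_e>1/2$.
This proves \eqref{eq:budget}. For \eqref{eq:twopoint} we distinguish three
cases.

\emph{Case 1: one of $s_e,s'_e$ is at most $1/2$}, say $s_e$. Then
$e\notin\sR(\bs)$, and
$\PP(e\in\sR(\bs'))\le(2s'_e-1)_+\le2|s_e-s'_e|$.

\emph{Case 2: one of $y_e,y'_e$ is at least twice the other.} The outputs can
differ at $e$ only if one of them misses $e$. By part~(a), this has probability
at most $\alpha(y_e+y'_e)\le3\alpha|s_e-s'_e|$.

\emph{Case 3: neither of the above holds.} The threshold $\tau$ separates $s_e$
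from $s'_e$ with probability $2|s_e-s'_e|$. One of $T,T'$ is invalid with
probability at most $2\delta^3$. It remains to bound the probability that both
are valid and the two runs order the endpoints of $e$ differently.

Condition on $T$ and $T'$, and apply Lemma~\ref{lem:sort}(b). If
$\max(y_e,y'_e)\le1/8$, use alignment with $\Delta=3\max(y_e,y'_e)$. Otherwise
use $\rho=2$. Since $y_e$ and $y'_e$ are within a factor of two, in both
situations $\rho\le C_1\log^2p\,\min(y_e,y'_e)$. In the term containing $\mu_H$,
drop the requirement that $T'$ is valid, condition on $T$ alone, and apply
Lemma~\ref{lem:table}(b). The expectation of that term is at most
\[
C_1\log^2p\;y_e\sum_fb_{ef}(\bs)\,|s_f-s'_f| .
\]
The term containing $\mu_{H'}$ is symmetric. Adding these bounds gives
\eqref{eq:twopoint}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\bh'\sim_i\bh$ if $\bh'\in[K+1]^n$ arises from $\bh$ by changing $h_i$ by
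$\pm1$.

\begin{lem}\label{lem:grad}
For every $\bh\in[K+1]^n$ and every edge $f$,
\[
\sum_{i=1}^n\frac1{\pi_{h_i}}\sum_{\bh'\sim_i\bh}|s_f(\bh')-s_f(\bh)|
\le C\bigl(\sqrt{nL}+L^3\bigr)\,\nu_f(\bs(\bh)).
\]
\end{lem}

\begin{proof}
Fix $\bh$, and put $g(\cS)=\sA_f(\bX_\cS)$ and $r_i=q_{h_i}$. We use only that
$0\le g\le1$. The left side is unchanged when $g$ is replaced by $1-g$, so it
suffices to prove the bound with $\E g+\delta$ in place of $\nu_f$.

The mean $\E g$ is affine in the $i$th inclusion probability, with a slope
$D_i\in[-1,1]$. The indices with $h_i=K+1$ contribute at most
$n(K+1)q_K\le2n(K+1)\delta^3\le C\delta$. For any other index, each of the at
most two neighbors changes $r_i$ by at most $r_i$, and
\[
D_i=\frac{\E[g(\cS)\{\I(i\in\cS)-r_i\}]}{r_i(1-r_i)} .
\]
These indices therefore contribute at most
$\sum_i2r_i|D_i|/\pi_{h_i}=\E[g(\cS)Z]$, where
\[
Z=\sum_{i:\,h_i\le K}\zeta_i\{\I(i\in\cS)-r_i\},\qquad
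\zeta_i=\frac{2\,\mathrm{sign}(D_i)}{\pi_{h_i}(1-r_i)} .
\]
Since $r_i\le6/7$, we have $|\zeta_i|\le14h_i(h_i+1)\le CL^2$. Since
$h^2(h+1)^22^{-h}$ is bounded, $\mathrm{Var}(Z)\le\sum_i\zeta_i^2r_i\le Cn$.
Bernstein's inequality gives $\PP(Z>z_0)\le\delta^2$ for
$z_0=C(\sqrt{nL}+L^3)$. Also $Z\le CnL^2$ always. Hence
\[
\E[gZ]\le z_0\,\E g+CnL^2\delta^2\le z_0\,\E g+CL^2\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The output is empty or respects a total order, so it is acyclic. Part~(a) follows
from Proposition~\ref{prop:round}(a) and $\E\,\bs(\bh)=\bar\bs$.

For part~(b), first let $n\ge L^5$, so that $L^3\le\sqrt{nL}$. Let $\bh^{i,h}$ be
$\bh$ with its $i$th entry replaced by $h$. An observation at level $K+1$ is never
sampled, so $\hE^{-i}=\sR(\bs(\bh^{i,K+1}))$. If $e\in\hE\nabla\hE^{-i}$, then
the status of $e$ differs between $\bh^{i,h}$ and $\bh^{i,h+1}$ for some $h\le K$.
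Apply \eqref{eq:twopoint} to each of these $K$ pairs, and group the terms by the
point at which $c_{ef}$ is evaluated. With
\[
\psi_i(\bh)=\sum_fc_{ef}(\bs(\bh))\sum_{\bh'\sim_i\bh}|s_f(\bh')-s_f(\bh)|,
\]
this gives
\[
\PP\bigl(e\in\hE\nabla\hE^{-i}\bigr)
\le\sum_{h=1}^{K+1}\E\,\psi_i(\bh^{i,h})+2K\delta^3
=\E\,\frac{\psi_i(\bh)}{\pi_{h_i}}+2K\delta^3 .
\]
The equality holds because $h_i$ has law $\pi$ and is independent of the other
levels. Average over $i$, and apply Lemma~\ref{lem:grad} and then
\eqref{eq:budget}:
\begin{align*}
\frac1n\sum_i\PP\bigl(e\in\hE\nabla\hE^{-i}\bigr)
&\le C\sqrt{\frac Ln}\;\E\sum_fc_{ef}(\bs(\bh))\,\nu_f(\bs(\bh))+2K\delta^3\\
&\le\frac{CL^{15/2}}{\sqrt n}\,\E\,\nu_e(\bs(\bh))+\frac{C\delta}{n}.
\end{align*}
The function $\nu_e$ is concave, so $\E\,\nu_e(\bs(\bh))\le\nu_e(\bar\bs)$. This
proves (b) for $n\ge L^5$.

Now let $n<L^5$, and let $\bar\bs^{-i}$ be the half-sample scores after $\bx_i$
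is deleted. They are obtained by conditioning on $i\notin\cS$, an event of
probability $1/2$. Therefore
\begin{equation}\label{eq:double}
\bar s^{-i}_e\le2\bar s_e,\qquad1-\bar s^{-i}_e\le2(1-\bar s_e).
\end{equation}
If the two outputs differ at $e$, then one contains $e$ and one misses it.
Part~(a), applied to both data sets, bounds the probability of this by
$3\alpha\,\nu_e(\bar\bs)$. Since $3\alpha\le CL^2\le CL^{9/2}/\sqrt n$, part~(b)
follows.

Finally, let $\widehat\bs\in\cP$ be the average over $B\ge\delta^{-5}$
subsamples. It has mean $\bar\bs$, so (a) holds as before. Hoeffding's inequality
and a union bound give $\E\max_f|\widehat s_f-s_f(\bh)|\le C\sqrt{L/B}$. Since
$\delta\le\nu_f\le1$, \eqref{eq:budget} gives $\sum_fc_{ef}\le CL^7/\delta$
throughout $\cP$. By \eqref{eq:twopoint}, using $\widehat\bs$ in place of
$\bs(\bh)$ changes the status of $e$ with probability at most
\[
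CL^{15/2}\delta^{3/2}+2\delta^3\le CL^{15/2}\delta/\sqrt n .
\]
Applying this to both runs preserves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
(a) The inclusion probability is $\min\{1,(3\bar s_e-1)_+\}$, which gives both
accuracy bounds. For a uniformly random $\cS$,
\[
\bar s_e-\bar s_e^{-i}=\E\bigl[\sA_e(\bX_\cS)\{2\I(i\in\cS)-1\}\bigr].
\]
Bessel's inequality gives $\sum_i(\bar s_e-\bar s_e^{-i})^2\le1/4$, as in
\citet{sbw1}. So $e$ changes with average probability at most $3/(2\sqrt n)$.
This suffices if $\min(\bar s_e,1-\bar s_e)\ge1/6$. Otherwise, by
\eqref{eq:double}, both scores lie on the same side of $[1/3,2/3]$, and $e$ never
changes.

(b) Let $k=\lfloor\log_2p\rfloor$. Take a directed cycle on $2^k$ vertices, and
label its edges $e_\sigma$ by $\sigma\in\{-1,1\}^k$. The learner sums its
observations and takes the signs $\widehat\sigma$ of the first $k$ coordinates,
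with $\mathrm{sign}(0)=1$. It returns the cycle without $e_{\widehat\sigma}$.
From now on $\widehat\sigma$ is computed on a uniformly random half-sample $\cS$.
Then $1-\bar s_{e_\sigma}=\PP(\widehat\sigma=\sigma\mid\bX)$, and all other
scores are zero. Hence $\sum_e\min(\bar s_e,1-\bar s_e)\le1$.

Draw the $\bx_i$ independently and uniformly from the first $k$ standard basis
vectors and their negatives, regarded as vectors in $\mathbb R^k$. Define
\[
f_\sigma(\bX)=\PP(e_\sigma\notin\hE\mid\bX),\qquad
V_\sigma=\sum_{i=1}^n\langle\sigma,\bx_i\rangle,\qquad
\Psi=\E\sum_\sigma f_\sigma(\bX)V_\sigma .
\]
The variable $\langle\sigma,\bx_i\rangle$ is a uniform sign, independent of the
reduced data set $\bX^{-i}$. Therefore, under any coupling,
\begin{equation}\label{eq:finger}
\Psi=\sum_{i,\sigma}\E\bigl[\{f_\sigma(\bX)-f_\sigma(\bX^{-i})\}
\langle\sigma,\bx_i\rangle\bigr]
\le\sum_{i,\sigma}\E|f_\sigma(\bX)-f_\sigma(\bX^{-i})|
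\le\sum_i\E|\hE\nabla\hE^{-i}| .
\end{equation}

Acyclicity forces $\sum_\sigma f_\sigma(\bX)\ge1$. Put $t=\sqrt{nk/40}$ and
$V=V_{\widehat\sigma}$. From $V_\sigma\ge t-(t-V_\sigma)_+$, condition
\eqref{eq:weakacc}, $2^k\le p$ and $\E|V_\sigma|\le\sqrt n$, we obtain
\begin{equation}\label{eq:psi}
\Psi\ge t-p^{1/200}\,\E(t-V)_+-p^{1/200-1}(t+\sqrt n).
\end{equation}
The last term is at most $t/4$ for large $p$.

To bound the middle term, let $Y=\sum_{i\in\cS}\bx_i$, so that
\[
V=\|Y\|_1+\sum_{i\notin\cS}\langle\widehat\sigma,\bx_i\rangle .
\]
Each coordinate $Y_j$ has variance $\varsigma^2=n/(2k)\ge1/2$ and fourth moment
at most $\varsigma^2+3\varsigma^4\le5\varsigma^4$. H\"older's inequality gives
$\E|Y_j|\ge\varsigma/\sqrt5$, and so $\E\|Y\|_1\ge2t$. Changing one of the
independent pairs $(\bx_i,\I(i\in\cS))$ changes $\|Y\|_1$ by at most $2$. The
bounded-differences inequality thus gives
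$\E e^{-\theta\|Y\|_1}\le e^{-2\theta t+n\theta^2/2}$ for $\theta>0$. Given $\cS$
and $\bX_\cS$, the other part of $V$ is a sum of at most $n$ independent uniform
signs. Hence $\E e^{\theta(t-V)}\le e^{-\theta t+n\theta^2}$. Using
$x_+\le e^{\theta x}/\theta$ with $\theta=t/(2n)$,
\[
\E(t-V)_+\le\frac{2n}{t}\,e^{-t^2/(4n)}=\frac{80\,t}{k}\,e^{-k/160}.
\]
For $k\ge320$ we have $p^{1/200}\le e^{k/160}$, so the middle term of
\eqref{eq:psi} is at most $t/4$. Thus $\Psi/n\ge t/(2n)=\sqrt{k/(160n)}$. By
\eqref{eq:finger}, some data set satisfies
$n^{-1}\sum_{i,\sigma}|f_\sigma(\bX)-f_\sigma(\bX^{-i})|\ge\sqrt{k/(160n)}$. On
that data set the claim holds for every coupling.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adrian et~al.(2024)]{adrian}
Adrian, M., Soloff, J.~A., and Willett, R. (2024). Stabilizing black-box model
selection with the inflated argmax. arXiv:2410.18268.

\bibitem[Ailon et~al.(2008)]{ailon}
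Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent
information: ranking and clustering. \emph{Journal of the ACM}, 55(5).

\bibitem[Barber and Samworth(2026)]{bs}
Barber, R.~F. and Samworth, R.~J. (2026). Algorithmic stability via ensembling.
arXiv:2609.10428.

\bibitem[Bernstein et~al.(2022)]{bnw}
Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C. (2022). Negative-weight
single-source shortest paths in near-linear time. In \emph{FOCS}.

\bibitem[Bringmann et~al.(2025)]{bringmann}
Bringmann, K., Fischer, N., Haeupler, B., and Latypov, R. (2025). Near-optimal
directed low-diameter decompositions. In \emph{ICALP}. arXiv:2502.05687.

\bibitem[Bun et~al.(2014)]{buv}
Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of
approximate differential privacy. In \emph{STOC}.

\bibitem[Even et~al.(1998)]{even}
Even, G., Naor, J., Schieber, B., and Sudan, M. (1998). Approximating minimum
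feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20:151--174.

\bibitem[Friedman et~al.(1999)]{friedman}
Friedman, N., Goldszmidt, M., and Wyner, A. (1999). Data analysis with Bayesian
networks: a bootstrap approach. In \emph{UAI}.

\bibitem[Impagliazzo et~al.(2022)]{ilps}
Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in
learning. In \emph{STOC}.

\bibitem[Kumabe and Yoshida(2023)]{kumabe}
Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for covering
problems. arXiv:2307.08213.

\bibitem[Li(2025)]{li}
Li, J. (2025). Simpler and faster directed low-diameter decompositions.
arXiv:2505.10244.

\bibitem[Liang et~al.(2025)]{liang}
Liang, R., Soloff, J.~A., Barber, R.~F., and Willett, R. (2025). Assumption-free
stability for ranking problems. arXiv:2506.02257.

\bibitem[Meinshausen and B\"uhlmann(2010)]{mb}
Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{Journal of
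the Royal Statistical Society, Series B}, 72:417--473.

\bibitem[Seymour(1995)]{seymour}
Seymour, P.~D. (1995). Packing directed circuits fractionally.
\emph{Combinatorica}, 15:281--288.

\bibitem[Soloff et~al.(2024a)]{sbw1}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024a). Bagging provides
assumption-free stability. \emph{Journal of Machine Learning Research}, 25.
arXiv:2301.12600.

\bibitem[Soloff et~al.(2024b)]{sbw2}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024b). Stability via resampling:
statistical problems beyond the real line. arXiv:2405.09511.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand, M. (1996). How much are increasing sets positively correlated?
\emph{Combinatorica}, 16:243--258.

\bibitem[Varma and Yoshida(2021)]{varma}
Varma, N. and Yoshida, Y. (2021). Average sensitivity of graph algorithms. In
\emph{SODA}.

\bibitem[Wang and Peng(2014)]{dagbag}
Wang, R. and Peng, J. (2014). Learning directed acyclic graphs via bootstrap
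aggregating. arXiv:1406.2098.

\bibitem[Wu et~al.(2026)]{wu}
Wu, Y., Wang, Y., Li, C., and Ye, C. (2026). Stable causal discovery via directed
acyclic graph aggregation. arXiv:2605.18633.

\end{thebibliography}
\end{document}
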